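# Beating Round-Robin for Average Envy-freeness with $n$ Agents Is as Hard as Finding a Clique of Size $\Omega(n^2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ agents with additive valuations must each receive exactly $k$ of $m=nk$ items. Round-robin achieves average envy-freeness up to one item (AEF-1) within a factor $1-\frac1k$. Han, Tao and Xia achieve $1-\frac4{mn}$ whenever an AEF-1 allocation exists, using a dynamic program of size $m^{O(n^2)}$.

We show that, for $n\ge3$, achieving *any* ratio above $1-\frac1k$ is as hard as finding a clique of size $\Omega(n^2)$. With at most $\tau$ distinct valuations, where $2\le\tau\le n$, the clique size is $\Omega(n\tau)$, and time $m^{O(n\tau)}$ suffices. Hence, if detecting $\kappa$-cliques requires an exponent linear in $\kappa$, the optimal exponent is $\Theta(n\tau)$. Under the same hypothesis, exponent $\Omega(n^2)$ is necessary for deciding whether an envy-free allocation exists with unary values, where the previous bound was $\Omega(n)$. Without any hypothesis, a dynamic program that beats round-robin and prunes partial allocations without looking ahead must keep $m^{\lfloor (n-1)^2/4\rfloor-o(1)}$ of them.

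## 1 Introduction

When the size of a bundle reflects its owner's contribution, it is natural to compare bundles by their average value. Han, Tao and Xia [2023] formalized this as average envy-freeness and studied its relaxation AEF-1. With quotas on the bundle sizes, deciding whether an AEF-1 allocation exists is NP-complete already for three agents. For a fixed number of agents they give an algorithm that either finds a $(1-\frac4{mn})$-AEF-1 allocation or certifies that no AEF-1 allocation exists. It tracks the value of every bundle to every agent, so its exponent is quadratic in $n$.

**Example 1.** Twenty labs divide 2,000 pieces of equipment, 100 each. Picking in turns immediately gives ratio $0.99$. If an AEF-1 allocation exists, the algorithm of Han et al. raises the ratio to $0.9999$, but its table is indexed by 400 values.

One might hope to drop most of these indices, or to reach an intermediate ratio cheaply. This leads to our question: **how much time does it take to do better than round-robin?**

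### 1.1 Our contribution

Our main result, Theorem 3, is a reduction from Clique. With $n$ agents and at most $\tau$ distinct valuations, it encodes a clique of size at least $n\tau/24$, using a number of items that is a fixed polynomial in the size of the graph. If the clique exists, there is an AEF-1 allocation. Otherwise no allocation exceeds the ratio $1-\frac1k$, by however small an amount.

The reduction is unconditional. We read it through the *Clique hypothesis*, which says that the exponent of $\kappa$-Clique is $\Omega(\kappa)$. Under this hypothesis the exponent of Han et al. is optimal up to a constant factor, and weakening their guarantee does not help until it reaches that of round-robin. Table 1 summarizes the bounds.

| Problem | Upper bound | Earlier hardness | Our lower bound |
|---|---|---|---|
| Beating round-robin | $m^{O(n^2)}$ [Han et al., 2023] | exact AEF-1 is NP-hard | $m^{\Omega(n^2)}$ |
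| Same, $\tau\ge2$ valuations | $m^{O(n\tau)}$ (Theorem 4) | | $m^{\Omega(n\tau)}$ |
| Envy-free allocation | $s^{O(n^2)}$ (standard) | $s^{\Omega(n)}$ under ETH | $s^{\Omega(n^2)}$ |
| Welfare-maximal and EF1 allocation | $s^{O(n^2)}$ [Aziz et al., 2023] | strongly NP-hard | $s^{\Omega(n^2)}$ |

*Table 1: The last column assumes the Clique hypothesis and large $n$. Here $s$ is the input size with values in unary.*

Even with two distinct valuations, beating round-robin is NP-hard and W[1]-hard in $n$. Theorem 5 adds an unconditional bound for dynamic programs that do not look ahead.

## 2 Related Works

The dynamic programs of Han et al. [2023] build on Aziz et al. [2023] and Bu et al. [2022]. Bogomolnaia [2025] and Mancho et al. [2025] study other relaxations of envy-freeness for bundles of prescribed sizes.

The closest lower bounds come from bin packing. Jansen et al. [2013] proved that Unary Bin Packing is W[1]-hard in the number of bins. Their reduction spends a bin on each edge of a pattern graph, so a $\kappa$-clique costs $\Theta(\kappa^2)$ bins. Bliem et al. [2016] transferred this hardness to envy-free allocation. Bringmann, Dürr and Węgrzycki [2026] obtained a tight bound for bin packing directly from 3-SAT under the Exponential Time Hypothesis (ETH). It gives exponent $\Omega(n)$ for envy-free allocation, the best bound we know of. Our reduction encodes a $\kappa$-clique with $2\kappa$ bins, or with $O(\sqrt\kappa)$ bins and dimensions. Unlike theirs, it does not address algorithms that are subexponential in the number of items.

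We borrow several ideas. Selecting vertices and edges separately follows Fellows et al. [2009]. Forcing numbers to be equal by convexity appears in Jansen et al. [2013] and Abboud et al. [2014]. Bringmann, Dürr and Węgrzycki let bins communicate through items that fit in only two of them. Our construction differs in that a pair of clique vertices has neither a bin nor a coordinate of its own.

The argument of Chen et al. [2006] derives the Clique hypothesis from ETH. Refutations of ETH have recently been claimed; see footnote 1 of Bringmann, Kulik and Węgrzycki [2026]. We have not examined these claims or their consequences for Clique. None of our proofs uses ETH, and Theorem 3 transfers the exponent of Clique whatever it turns out to be.

## 3 Preliminaries

**Problem Instance.** There are $n$ agents and a set $M$ of $m$ items. Agent $i$ has a nonnegative additive valuation $v_i$. Her average value for a nonempty set $S$ is $u_i(S)=v_i(S)/|S|$. At most $\tau$ of the valuations are distinct.

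**Allocation and Quota.** An allocation is a partition $A=(A_1,\dots,A_n)$ of $M$. Unless stated otherwise, we impose the *equal quota*: $m=nk$ with $k\ge2$, and every bundle has $k$ items. Lower bounds for this case also hold for general quotas.

**Definition 1** ($\alpha$-AEF-1 [Han et al., 2023])**.** An allocation is $\alpha$-AEF-1 if for all $i\ne h$ some $g\in A_i\cup A_h$ satisfies $u_i(A_i\setminus\{g\})\ge\alpha\, u_i(A_h\setminus\{g\})$. It is AEF-1 if this holds with $\alpha=1$.

**Proposition 1.** *Round-robin returns a $(1-\frac1k)$-AEF-1 allocation.*

*Proof.* Round-robin gives everyone $k$ items and is envy-free up to one item (EF1) [Caragiannis et al., 2019]. That is, $v_i(A_i)\ge v_i(A_h\setminus\{g\})$ for some $g\in A_h$. Divide by $k$. ∎

An allocation *beats round-robin* if it is $\alpha$-AEF-1 for some $\alpha>1-\frac1k$.

**Definition 2** (Gap-AEF-1)**.** Distinguish instances that have an AEF-1 allocation from instances in which no allocation beats round-robin.

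The ratio of an allocation is easy to compute. So any algorithm that beats round-robin whenever an AEF-1 allocation exists solves Gap-AEF-1. This includes the algorithm of Han et al. for $n\ge3$, since $\frac4{mn}<\frac1k$.

**Definition 3** (Equal Split)**.** We are given integers $b\ge2$ and $q\ge3$, a target $C\in\mathbb Z_{\ge0}^d$, and $bq$ items with vectors $w(g)\in\mathbb Z_{\ge0}^d$. They satisfy $w(g)\le C$ coordinatewise and $\sum_g w(g)=bC$. Can the items be partitioned into $b$ groups, each with $q$ items and sum $C$?

**Clique Hypothesis.** Write $|G|$ for the number of vertices of a graph $G$. The hypothesis states that there is $\delta>0$ such that, for every sufficiently large fixed $\kappa$, no $O(|G|^{\delta\kappa})$-time algorithm decides whether $G$ has a $\kappa$-clique.

## 4 AEF-1 with an equal quota

This section shows that $b+d$ agents can enforce all $bd$ equations of an Equal Split instance.

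**Theorem 1.** *Given an Equal Split instance with $b>d$, one can construct an instance with $n=b+d$ agents, at most $d+1$ distinct valuations, quota $k=2nq^2(\max_iC_i+1)$, and integer values at most $k$, such that:*

1. *if the Equal Split instance has a solution, there is an AEF-1 allocation;*
2. *if some allocation beats round-robin, the Equal Split instance has a solution.*

*The construction takes time polynomial in $m=nk$.*

We first observe that when most items are worthless, beating round-robin means making the EF1 inequality strict.

**Lemma 1.** *Let $v_i$ be integer-valued with $2v_i(M)\le k$. Fix an allocation $A$ and an agent $h\ne i$. Let $R$ be $i$'s value for $A_h$ after its most valuable item is removed.*

*(a) If $v_i(A_i)>R$, then the AEF-1 condition holds for $(i,h)$.*

*(b) If $R>0$ and $A$ beats round-robin, then $v_i(A_i)>R$.*

*Proof.* Put $S=v_i(A_i)$ and $T=v_i(A_h)$. In (a) we have $S-S/k\ge S-1\ge R$, so $S/k\ge R/(k-1)$.

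In (b), let $g$ be the item that witnesses a ratio $\alpha>1-\frac1k$. If $g\in A_h$, then $S/k\ge\alpha R/(k-1)>R/k$. If $g\in A_i$, then $S/(k-1)\ge\alpha T/k$. Since $R>0$ implies $T\ge R+1$, we get
$$S>(1-\tfrac1k)^2T\ge T-\tfrac{2T}k\ge T-1\ge R.\qquad∎$$

*Proof of Theorem 1.* There are $b$ *counters* and $d$ *inspectors*, with one inspector for each coordinate. Put $p_i=(q-1)(C_i+1)$. The items are as follows.

| Items | Number | Value to a counter | Value to inspector $i$ |
|---|---|---|---|
| vector items $g$ | $bq$ | $1$ | $(q-2)(C_i+1)+w_i(g)$ |
| prizes | $d(q-1)+b$ | $1$ | $p_i$ |
| dummies | the rest of the $nk$ | $0$ | $0$ |

Call the vector items and prizes *real*. There are $nq+b-d\le n(q+1)$ real items, so Lemma 1 applies to every agent. Inspector $i$ values each vector item in $[1,p_i-1]$. She values a set of $q$ vector items whose $i$-th coordinates sum to $C_i$ at
$$q(q-2)(C_i+1)+C_i=(q-1)p_i-1.\tag{1}$$

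($\Rightarrow$) Given a solution, give each counter one group and one prize. Give each inspector $q-1$ prizes, and fill all bundles with dummies.

Counters envy nobody, and inspectors do not envy each other. Inspector $i$ has value $(q-1)p_i$. By (1), this exceeds her value for a counter's bundle without its prize. Lemma 1(a) now shows that the allocation is AEF-1.

($\Leftarrow$) Let $A$ beat round-robin. We recover a solution in three steps.

First, every counter holds at least $q+1$ real items. Indeed, $b>d$ means that there are more than $nq$ real items, so some bundle has at least $q+1$ of them. By Lemma 1(b), every counter who does not own that bundle has value greater than $q$.

Second, every inspector holds at least $q-1$ real items. Fix an inspector $i$. For each counter $h$, let $B_h$ consist of the real items of $A_h$ except one that $i$ values most. The sets $B_h$ together contain at least $bq$ real items. The $bq$ vector items are strictly the least valuable real items for $i$, and their total value is $b((q-1)p_i-1)$. Together with Lemma 1(b), this gives
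$$b\big((q-1)p_i-1\big)\ \le\ \sum_h v_i(B_h)\ \le\ b\big(v_i(A_i)-1\big).\tag{2}$$
Thus $v_i(A_i)\ge(q-1)p_i$, and no item is worth more than $p_i$.

Finally, these bounds account for all $b(q+1)+d(q-1)$ real items, so they are all equalities. Hence $v_i(A_i)\le(q-1)p_i$, and (2) is tight on both sides. Tightness on the left means that the sets $B_h$ consist of exactly the vector items. So $B_h$ is the set of vector items in $A_h$, it does not depend on $i$, and it has size $q$. Tightness on the right gives $v_i(B_h)=(q-1)p_i-1$ for every $h$. By (1), the $i$-th coordinates in $B_h$ sum to $C_i$.

Thus the vector items in the counters' bundles form a solution. ∎

## 5 Hardness of beating round-robin

We next show that $b$ groups and $d$ coordinates can encode a clique of size $\Omega(bd)$.

**Theorem 2.** *Let $b\ge2$, $d\ge1$ and $\kappa=d\lfloor b/2\rfloor$. Given a graph $G$, put $W=2^{(\kappa+1)^2}|G|^2$. In time polynomial in $W$, one can construct an Equal Split instance that has a solution if and only if $G$ has a $\kappa$-clique. It has $b$ groups, $d$ coordinates, $q\le34dW^2$, and $\max_iC_i<(2W^2+1)^{18}$.*

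We use a more flexible intermediate problem, Partial Targets. Its items have vectors in $\mathbb Z^D$, and each of $b$ bins has its own targets on *some* of the coordinates. The task is to distribute all items among the bins so that every target is met exactly.

**Lemma 2.** *Consider a Partial Targets instance with $2\le b\le W$ bins and at most $W$ items. Suppose that its entries are at most $W$ and its targets at most $W^2$ in absolute value. For any $d\ge1$, one can construct an equivalent Equal Split instance with $b$ groups, $d$ coordinates,*
$$q\le(4D+2)W^2\qquad\text{and}\qquad\max_iC_i<(2W^2+1)^{\lceil(2D+2)/d\rceil},$$
*in time polynomial in $W$, $D$ and $d$.*

The proof is a sequence of padding steps and is in Appendix A.1.

*Proof of Theorem 2.* Let $r=\lfloor b/2\rfloor$. We use *left bins* $L_1,\dots,L_r$, *right bins* $R_1,\dots,R_r$, and one spare bin if $b$ is odd. Fix a bijection $s\mapsto(\beta(s),\pi(s))$ from $[\kappa]$ to $[r]\times[d]$, and put $\beta(0)=1$. Number the vertices $1,\dots,|G|$, and let $\varphi(x)=(x,x^2)$.

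**Items.** There are $d$ *left blocks* and $d$ *right blocks*, each consisting of two coordinates. For each $(s,t)\in\{0,\dots,\kappa\}^2\setminus\{(0,0)\}$ we create a separate class $K_{st}$ of items.

- For $s,t\ge1$, the class has an item for each ordered pair $(x,y)$ of vertices such that $x=y$ if $s=t$, and $x,y$ are adjacent if $s\ne t$. The item has $\varphi(x)$ in left block $\pi(s)$ and $\varphi(y)$ in right block $\pi(t)$.
- The class $K_{s0}$ has an item for each vertex $x$, with $-\kappa\varphi(x)$ in left block $\pi(s)$.
- The class $K_{0t}$ has an item for each vertex $y$, with $-\kappa\varphi(y)$ in right block $\pi(t)$.

All other block entries are zero. There are also four control coordinates. Number the classes $0,1,2,\dots$, and let $\nu(s,t)$ be the number of $K_{st}$. Every item of $K_{st}$ has control entries
$$\big(1,\ \beta(t),\ \beta(t)^2,\ 2^{\nu(s,t)}\big).$$

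**Targets.** The intention is that $L_{\beta(s)}$ takes one item of $K_{st}$ and $R_{\beta(t)}$ takes all the others. Both bins then learn which item was chosen.

- Let $\mathcal K_h$ be the set of classes $K_{st}$ with $\beta(s)=h$. Bin $L_h$ has target $|\mathcal K_h|$ on the first control coordinate and $\sum_{K_{st}\in\mathcal K_h}2^{\nu(s,t)}$ on the fourth. It has target zero on all left blocks.
- Let $Y_h$ be the union of the classes $K_{st}$ with $\beta(t)=h$, and let $c_h$ be $|Y_h|$ minus the number of these classes. Bin $R_h$ has targets $(c_h,c_hh,c_hh^2)$ on the first three control coordinates. On each right block, its target is the sum of all of $Y_h$ on that block.
- The spare bin has target zero on the first control coordinate, so it must be empty.

($\Rightarrow$) Let $x_1,\dots,x_\kappa$ be a clique. Choose $(x_s,x_t)$ from $K_{st}$, $x_s$ from $K_{s0}$, and $x_t$ from $K_{0t}$, and distribute the items as intended. The control targets are met. The chosen items in $L_h$ sum to zero on every left block. The chosen items in $Y_h$ sum to zero on every right block, so removing them from $Y_h$ leaves the target of $R_h$.

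($\Leftarrow$) Suppose that all targets are met.

First, $L_h$ holds one item from each class in $\mathcal K_h$ and nothing else. On the fourth control coordinate it holds $|\mathcal K_h|$ powers of two, and their sum has $|\mathcal K_h|$ ones in binary. If two of the powers were equal, merging them would write this sum with fewer powers of two, which is impossible. So they are the powers in the binary expansion. Call the items in the left bins *chosen*. Every class has exactly one chosen item.

Second, the targets of $R_h$ give
$$\sum_{\text{items in }R_h}(\beta(t)-h)^2=c_hh^2-2h\cdot c_hh+h^2c_h=0.$$
Thus $R_h\subseteq Y_h$. Every unchosen item lies in a right bin, so $R_h$ holds exactly the unchosen items of $Y_h$. Consequently, the chosen items of $Y_h$ sum to zero on every right block.

Finally, let $(x_{st},y_{st})$, $x_s$ and $y_t$ be the items chosen from $K_{st}$, $K_{s0}$ and $K_{0t}$. In bin $L_{\beta(s)}$, only the classes with first index $s$ contribute to left block $\pi(s)$. Hence $\sum_{t=1}^\kappa\varphi(x_{st})=\kappa\varphi(x_s)$, and
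$$\sum_{t=1}^\kappa(x_{st}-x_s)^2=\kappa x_s^2-2x_s\cdot\kappa x_s+\kappa x_s^2=0.$$
So $x_{st}=x_s$ for all $s,t\ge1$. The same calculation for the chosen items of $Y_{\beta(t)}$ on right block $\pi(t)$ gives $y_{st}=y_t$. The classes $K_{ss}$ now force $x_s=y_s$. The other classes force $x_s$ and $x_t$ to be adjacent for $s\neq t$. So $G$ has a $\kappa$-clique.

The instance has $D=4d+4$ coordinates and satisfies the bounds of Lemma 2. Since $2D+2\le18d$ and $4D+2\le34d$, the lemma finishes the proof. ∎

Combining Theorems 1 and 2 gives our main result.

**Theorem 3.** *Let $n\ge3$ and $2\le\tau\le n$. Put*
$$d=\min\{\tau-1,\lfloor(n-1)/2\rfloor\},\qquad\kappa=d\lfloor(n-d)/2\rfloor\ \ge\ n\tau/24.$$
*From a graph $G$, one can construct in time $2^{O(\kappa^2)}|G|^{O(1)}$ an instance with $n$ agents, at most $\tau$ distinct valuations, an equal quota, $m\le2^{O(\kappa^2)}|G|^{80}$ items, and integer values at most $m$, such that:*

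1. *if $G$ has a $\kappa$-clique, there is an AEF-1 allocation;*
2. *otherwise, no allocation beats round-robin.*

*All hidden constants are absolute.*

*Proof.* Take $b=n-d>d$, and apply Theorem 2 and then Theorem 1. We have $n=O(\kappa)$ and $m=2n^2q^2(\max_iC_i+1)=O(n^2d^2W^{40})$. The bound on $\kappa$ follows from $d\ge\tau/4$ and $\lfloor b/2\rfloor\ge(n-1)/4\ge n/6$. ∎

**Corollary 1.** *The following hold for Gap-AEF-1, even with integer values at most $m$.*

1. *For $\tau=2$, it is NP-hard when $n$ is part of the input, and W[1]-hard with parameter $n$.*
2. *Under the Clique hypothesis, there is $c>0$ such that, for every sufficiently large fixed $n$ and every $2\le\tau\le n$, it has no $O(m^{cn\tau})$-time algorithm.*

*Proof.* Equal Split with $d=1$ and $q=3$ contains the strongly NP-hard problem 3-Partition [Garey and Johnson, 1979]. So Theorem 1 gives NP-hardness. Theorem 3 with $\tau=2$ and $n=2\kappa+1$ is a parameterized reduction from Clique, which is W[1]-hard.

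By Theorem 3, an $O(m^\gamma)$-time algorithm decides $\kappa$-Clique in time $O(|G|^{80\gamma}+|G|^{c_0})$, where $c_0$ is an absolute constant. For large $n$, the hypothesis therefore forces $80\gamma>\delta\kappa\ge\delta n\tau/24$. ∎

Theorem 2 also applies to problems without quotas. The proof of the next corollary is in Appendix A.2.

**Corollary 2.** *Let values be integers written in unary, and let $s$ be the input size. Under the Clique hypothesis, there is $c>0$ such that, for every sufficiently large fixed $n$, neither of the following can be decided in time $O(s^{cn^2})$:*

1. *whether there is an envy-free allocation of all items;*
2. *whether some allocation maximizes $\sum_iv_i(A_i)$ and is EF1.*

*Unconditionally, $\kappa$-Clique reduces to Unary Bin Packing with $2\kappa$ bins in time $2^{O(\kappa^2)}|G|^{O(1)}$.*

## 6 Dynamic programming for AEF-1 with a quota

We now match Corollary 1 for every $\tau$. The algorithm is that of Han et al., with one set of table indices per distinct valuation.

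**Theorem 4.** *For an equal quota and $0<\varepsilon<1$, one can find a $(1-\varepsilon)$-AEF-1 allocation whenever an AEF-1 allocation exists. The running time is $(m/\varepsilon)^{O(n\tau)}$ times a polynomial in the input size. In particular, $\varepsilon=\frac1{2k}$ solves Gap-AEF-1 with exponent $O(n\tau)$.*

*Proof.* Enumerate all sets $F$ of at most $n(\tau+1)$ items, together with their owners. For each distinct valuation $v$, let $a_v$ be the largest value outside $F$, or zero if $F=M$. If $a_v>0$, round the values outside $F$ down to multiples of $\varepsilon a_v/(2k)$.

Allocate the items outside $F$ one at a time, never exceeding the quota. A state records the bundle sizes and the rounded value of each bundle outside $F$ under each distinct valuation. There are at most $(k+1)^n(2k^2/\varepsilon+1)^{n\tau}$ states. Keep one partial allocation per reachable state, and test all the final ones.

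Suppose that $A$ is AEF-1. Consider the iteration in which $F$, assigned as in $A$, consists of a most valuable item of every bundle under every valuation, and a least valuable item of every bundle for its owner. The algorithm tests some $A'$ with the same final state as $A$.

Fix $i$ and write $a=a_{v_i}$. We claim that $v_i(A_i)\ge a$. If $a>0$, some bundle $A_h$ contains an item outside $F$ of value $a$. The claim is clear if $h=i$. Otherwise $A_h$ has two items worth at least $a$, and AEF-1 gives $v_i(A_i)\ge\min\{\frac k{k-1}a,\frac{k-1}k2a\}\ge a$.

For any $h\ne i$, the AEF-1 condition in $A$ is witnessed by an item $g\in F$ that is either the best item of $A_h$ or the worst item of $A_i$. In both cases $U:=u_i(A_i\setminus\{g\})\ge a/k$. Passing from $A$ to $A'$ changes each of the two compared averages by at most $\varepsilon a/(2k)\le\varepsilon U/2$. Therefore
$$u_i(A'_i\setminus\{g\})\ge(1-\tfrac\varepsilon2)U\ge(1-\varepsilon)(1+\tfrac\varepsilon2)U\ge(1-\varepsilon)\,u_i(A'_h\setminus\{g\}).\qquad∎$$

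Could a better rule for merging or discarding states make such tables smaller? If the rule does not inspect the unprocessed items, we can answer this without any hypothesis.

**Theorem 5.** *Fix $n\ge3$ and $2\le\tau\le n$, and let $d$ be as in Theorem 3. For infinitely many $m$, there is a family of $m^{d(n-d-1)-o(1)}$ instances with $n$ agents, $m$ items, at most $\tau$ distinct valuations and an equal quota, such that:*

1. *every instance has an AEF-1 allocation;*
2. *all instances agree on the values of a set $P$ of $O(\log m)$ items;*
3. *each allocation of $P$ extends to an allocation that beats round-robin in at most $n!$ of the instances.*

Consider an algorithm that reads $P$ first and keeps a list of allocations of $P$, one of which it must later extend. To beat round-robin on the whole family, it must keep $m^{d(n-d-1)-o(1)}$ of them. For $\tau=n$, the exponent is $\lfloor(n-1)^2/4\rfloor-o(1)$.

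*Proof.* Let $b=n-d$ and $\lambda\ge2$. Let $P$ contain $b-1$ copies of the vector $2^te_j$ for each $0\le t<\lambda$ and $j\in[d]$, where $e_j$ is the $j$-th unit vector. Every coordinate of $P$ sums to $S=(b-1)(2^\lambda-1)$. Put $C=3S\mathbf 1$ and $q=|P|+1$.

For any $H_1,\dots,H_{b-1}\in\{0,\dots,2^\lambda-1\}^d$, let $H_b=S\mathbf 1-\sum_{h<b}H_h$. Add the $b$ *anchors* $C-H_1,\dots,C-H_b$, and add zero vectors until there are $bq$ items. This Equal Split instance has a solution. For $h<b$, group $h$ takes anchor $h$ and the binary expansion of $H_h$. Group $b$ takes the last anchor and the rest of $P$. The zero vectors balance the sizes.

Every anchor has all coordinates at least $2S$, so no two anchors can share a group. Hence, in any solution, the sums of the $P$-items in the groups are $H_1,\dots,H_b$ in some order.

Apply Theorem 1 to these $2^{\lambda d(b-1)}$ instances. The values of the $P$-items and the number $m=\Theta(\lambda^22^\lambda)$ do not depend on $H$. In an allocation that beats round-robin, the vector items in the counters' bundles form a solution. So its restriction to $P$ determines $H$ up to $b!$ orderings. ∎

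**Remark.** Binary valuations are easier, by the integer programming approach of Bliem et al. [2016]. There are at most $2^n$ item types. Guess the owner and type of the removed item for each ordered pair of agents. Once the bundle sizes are fixed, AEF-1 is a linear system in $n2^n$ integer counts. By Lenstra [1983], it can be solved in time $f(n)m^{O(1)}$. Trying all size vectors handles general quotas with exponent $O(n)$.

## 7 Conclusion and Future Work

With an equal quota, the ratio $1-\frac1k$ is always available in polynomial time. Under the Clique hypothesis, any improvement for $n$ agents and $\tau\ge2$ distinct valuations requires exponent $\Omega(n\tau)$. That exponent already suffices to come within $1/\mathrm{poly}(m)$ of AEF-1 whenever AEF-1 is achievable.

Our bounds do not determine the constant in the exponent, and they do not cover identical valuations. The hard instances also have large $k$ and many worthless items. We leave open whether AEF-1 with binary valuations and interval quotas is fixed-parameter tractable in $n$.

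## A Full Proofs

### A.1 Lemma 2

Write $z(g)$ for the item vectors, and $t_{hj}$ for the target of bin $h$ on coordinate $j$ when there is one.

**Step 1: equal sizes.** Add zero vectors until there are $bW$ items, and call all of these *main items*. The original instance has a solution if and only if the new one has a solution with exactly $W$ main items in each bin.

**Step 2: common capacities.** Replace each coordinate $j$ by a pair of coordinates, and add two more coordinates.

- A main item has $(W+z_j(g),\,W-z_j(g))$ in pair $j$, and $(1,0)$ in the last two coordinates.
- For each bin $h$, a new *anchor* has $(W^2-t_{hj},\,W^2+t_{hj})$ in pair $j$ if that target exists, and $(0,0)$ otherwise. It has $(0,1)$ in the last two coordinates.

Let $c=(2W^2,\dots,2W^2,W,1)$. All these vectors lie between $0$ and $c$.

In any packing into $b$ bins of capacity $c$, each bin holds one anchor and $W$ main items. Let $X_h$ be the main items packed with anchor $h$. If $t_{hj}$ exists, the two loads in pair $j$ are
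$$2W^2\pm\Big(\sum_{g\in X_h}z_j(g)-t_{hj}\Big).$$
They both fit exactly when the target is met. If there is no target, both loads are at most $2W^2$. So a packing exists if and only if the original instance has a solution.

**Step 3: exact sums.** If some coordinate $j$ has total greater than $bc_j$, there is no packing. In that case, output the no-instance with $q=3$ and $C=(b+1)\mathbf 1$ that consists of $b+1$ copies of $b\mathbf 1$ and $2b-1$ zero vectors.

Otherwise, add unit vectors until the total is $bc$. A packing exists if and only if the vectors can now be split into $b$ groups of sum exactly $c$. Put $q=\|c\|_1=4DW^2+W+1$. All vectors so far are nonzero, so there are at most $bq$ of them, and a group of sum $c$ contains at most $q$. Add zero vectors until there are $bq$ vectors. We may then also require exactly $q$ vectors per group.

**Step 4: merging coordinates.** Divide the $2D+2$ coordinates into $d$ sets as evenly as possible. Replace the entries in each set by the integer that has them as its digits in base $B=2W^2+1$. Do this for every vector and for $c$, obtaining $w(g)$ and $C$. The map is linear with nonnegative coefficients, so solutions are preserved, $w(g)\le C$, and the total is $bC$.

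Conversely, take a solution of the merged instance, and let $y_h$ be the unmerged sum of group $h$. Let $j$ be the lowest digit of one of the sets. Then $y_{hj}\equiv c_j\pmod B$. Since $y_{hj}\ge0$ and $c_j<B$, this gives $y_{hj}\ge c_j$ for every $h$. But $\sum_hy_{hj}=bc_j$, so equality holds for every $h$. Subtract this digit, divide by $B$, and repeat. It follows that $y_h=c$ for all $h$. ∎

### A.2 Corollary 2

For the first two claims, we reduce from Equal Split with $b>d$ using $n=b+d$ agents. The unary size is polynomial in $n$, $q$ and $\max_iC_i$. The lower bounds then follow from Theorem 2 as in Corollary 1, with $d=\lfloor(n-1)/2\rfloor$.

**Envy-freeness.** Use the $bq$ vector items and $d(q-2)$ prizes. The $b$ counters value every item at $1$. Inspector $i$ values a vector item at $(q-3)(C_i+1)+1+2w_i(g)$. She values a prize at $p_i=(q-1)(C_i+1)+1$, which is strictly more. A set of $q$ vector items is worth $(q-2)p_i$ to her exactly when its $i$-th coordinates sum to $C_i$.

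Given a solution, give the groups to the counters and $q-2$ prizes to each inspector. This allocation is envy-free.

Conversely, take an envy-free allocation. There are $n(q-1)+b-d>n(q-1)$ items, so every counter holds at least $q$. The counters' bundles are then worth at least $b(q-2)p_i$ in total to inspector $i$, with equality only if they consist of exactly the vector items. She therefore has value at least $(q-2)p_i$ and holds at least $q-2$ items.

These bounds account for all items, so they are tight, and her value is exactly $(q-2)p_i$. Hence the counters hold exactly the vector items, $q$ each, and each of their bundles is worth $(q-2)p_i$ to inspector $i$. These bundles form a solution.

**Maximum welfare and EF1.** Use the vector items, $b$ prizes, and one private item per inspector. Counters value vector items and prizes at $\max_iC_i+2$, and private items at $0$. Inspector $i$ values a vector item at $w_i(g)$, a prize at $C_i+1$, her own private item at $C_i$, and other private items at $0$.

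An allocation maximizes welfare exactly when the counters hold all vector items and prizes, and each inspector $i$ has value $C_i$. Given a solution, give each counter one group and one prize, and each inspector her private item. This allocation maximizes welfare and is EF1.

Conversely, take a welfare-maximizing EF1 allocation. EF1 for the inspectors prevents a counter from holding two prizes, so each counter holds one. It also bounds the $i$-th coordinate sum in each counter's bundle by $C_i$. The total is $bC_i$, so these sums all equal $C_i$. By EF1 among the counters, their numbers of vector items differ by at most one. The mean is the integer $q$, so all these numbers equal $q$.

**Bin packing.** Apply Theorem 2 with $d=1$ and $b=2\kappa$. Give item $g$ size $C+1+w(g)$, and give each bin capacity $q(C+1)+C$. No bin can hold $q+1$ items, and the total size equals the total capacity. So the packings are exactly the solutions of Equal Split. ∎
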